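# Quantum channel learning with unlimited coherent access

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation, to accuracy $\epsilon$, of the modulus of an entry of a channel's Heisenberg–Weyl transfer function, when the entry is named after all measurements are over. Subramanian, Kwon and Jiang proved lower bounds for learners that make $c=O(1/\epsilon)$ parallel calls per measurement. For bosonic channels we remove this restriction and determine the exact exponential rate.

Consider $m$ input modes, $m'$ output modes, and queries $|\alpha|^2\le\kappa m$, $|\beta|^2\le\kappa'm'$. The sample complexity is $d_\kappa^{m}d_{\kappa'}^{m'}\epsilon^{-2}$ up to a factor $O(\sqrt{mm'})$, where $d_\kappa=e^\kappa$ for $\kappa\le1$ and $d_\kappa=e\kappa$ for $\kappa\ge1$. The lower bound allows sequential calls and unlimited quantum memory. The upper bound uses single-copy Gaussian measurements. With the complex-conjugate channel and enough modes, the complexity is $\Theta(\epsilon^{-4})$, however many calls are processed coherently.

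For qudits of prime dimension $d$, we extend the lower bounds to sequential blocks of length of order $m'\epsilon^{-2}\ln d$. For large systems we also remove the loss in $c$ from the $\epsilon^{-2d}$ and $\epsilon^{-4}$ bounds.

## I. Introduction

Many useful properties of a noisy quantum device are entries of a transfer matrix, which records how the device maps one Heisenberg–Weyl operator to another [1,2]. The number of calls needed to estimate such an entry, the *sample complexity*, depends strongly on what the learner can do coherently.

This dependence was first understood for states. Two-copy measurements give an exponential saving for Pauli observables [3], and $d$-copy measurements do so for $d$-level systems [4]. A copy of the complex-conjugate state has the same effect for qudits [5] and for bosonic modes [6].

Subramanian, Kwon and Jiang [1] developed the corresponding theory for channels. Their master lemma treats adaptive, ancilla-assisted learners that measure after every $c$ parallel calls. It gives exponential lower bounds for bosonic channels, and for qudit channels with $c<d$, provided that $c=O(1/\epsilon)$.

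The multi-copy bounds of Refs. [5,6,7] have the same restriction. The bound of Ref. [4] instead loses a factor exponential in $c\epsilon$. At constant accuracy, Li [8] used the construction of Ref. [4] to show that polylogarithmic sample complexity for $M$ observables can require blocks of size $\Omega(\log M)$. The bosonic exponential rate was also open, even for single copies of a state. There the lower bound had base $1+0.99\kappa$, and heterodyne detection gave base $e^\kappa$ [6].

Two questions remain. Can enough quantum memory replace the conjugate channel? What is the true cost of learning without it?

In this work we answer both questions for bosonic channels, and we strengthen the qudit bounds by the same method. Our main tool is a master lemma whose bound on the information gained is linear in the number of calls, however they are arranged. Table I summarizes the consequences.

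**Table I.** Total number of calls, for sufficiently large systems. The bounds of Ref. [1] assume parallel calls and $c=O(1/\epsilon)$. Ours allow sequential calls. The effective dimension $\mathcal D$ is defined in Eq. (3), and $c_*=m'\ln d/(5000\epsilon^2)$.

| Channel and access | Ref. [1] | This work |
|---|---|---|
| Bosonic, $\mathcal E$ | $\Omega(d_{\rm in}^md_{\rm out}^{m'}c^{-1}\epsilon^{-2})$, with $d_{\rm in}<\sqrt{1+\kappa^2}$, $d_{\rm out}<\sqrt{1+\kappa'^2}$ | $\Omega(\mathcal D\epsilon^{-2})$ and $O(\sqrt{mm'}\,\mathcal D\epsilon^{-2})$ for all $c$ |
| Bosonic, $\mathcal E$ and $\mathcal E^*$ | $\Omega(c^{-3}\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ for all $c\ge2$ |
| Qudit, $\mathcal E$, $c<d$ | $\Omega(\mathcal Dc^{-1}\epsilon^{-2})$ | At least $\mathcal D^{1-o(1)}c^{-1}\epsilon^{-2}$ for $c=o(\epsilon^{-2}\ln\mathcal D)$, with no loss for $c=O(1/\epsilon)$ |
| Qudit, $\mathcal E$, $c\ge d$ | $\Omega_d(c^{1-2d}\epsilon^{-2d})$ | $\Theta_d(\epsilon^{-2d})$ for $c\le c_*$ |
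| Qudit, $\mathcal E$ and $\mathcal E^*$ | $\Omega(c^{-3}\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ for $2\le c\le c_*$ |

We take from Ref. [1] the learning task and the use of perturbed replacement channels. Tests in which a parameter is revealed after the measurement appear in Refs. [1,6,9], and the round-by-round analysis of block protocols follows Ref. [7]. The new ingredients are the reordering inequality of Lemma A.2 and a way of hiding an independent phase for every call inside one fixed channel.

Section II defines the task, and Sec. III states the master lemma. Section IV gives the sample-complexity bounds, Sec. V discusses the learning hierarchy, and Sec. VI concludes. The proofs are in the appendices.

## II. Choi states and transfer functions

For a channel from $m$ to $m'$ qudits of prime dimension $d$, a query is a pair of Weyl operators. The corresponding entry is
$$C_{\mathcal E}=d^{-m}\operatorname{Tr}\big[\hat D_{\rm out}\,\mathcal E(\hat D_{\rm in}^\dagger)\big].\tag1$$

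For bosonic modes, let $\hat D(\alpha)$ be the displacement operator and $\Omega(\alpha,\beta)=2\operatorname{Im}\alpha^\dagger\beta$. Then $\hat D(z)\hat D(\alpha)\hat D(z)^\dagger=e^{i\Omega(\alpha,z)}\hat D(\alpha)$. Let $\Phi_r$ consist of $m$ two-mode squeezed vacua with parameter $r$. Following Ref. [1], the transfer function is the characteristic function of the Choi state:
$$C_{\mathcal E}(\alpha,\beta)=\operatorname{Tr}\big[(\hat D(\beta)\otimes\hat D(-\alpha^*))\,(\mathcal E\otimes\mathbb I)(\Phi_r)\big],\qquad|\alpha|^2\le\kappa m,\quad|\beta|^2\le\kappa'm'.\tag2$$

Throughout, we assume $0<\epsilon\le1/20$. In the bosonic case we also assume $\kappa m,\kappa'm'\ge1$ and $e^{2r}\ge1.8\kappa m$. This includes the whole parameter range of Ref. [1, Thm. IV.3], whose hypotheses give $\kappa m,\kappa'm'\ge4$ and $e^{2r}\ge2.12\kappa m-1$.

Put $V_n(R)=\max_{0\le j\le n}R^j/j!$, and define the effective dimension
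$$\mathcal D=\begin{cases}d^{m+m'}&\text{for qudits},\\ V_m(\kappa m)\,V_{m'}(\kappa'm')&\text{for bosonic modes}.\end{cases}\tag3$$
The maximum in $V_n(R)$ is attained at $j=\min(n,\lfloor R\rfloor)$. For fixed $\kappa$, Stirling's formula gives
$$V_m(\kappa m)=\Theta\big(d_\kappa^m/\sqrt m\big),\qquad d_\kappa=\begin{cases}e^\kappa&\kappa\le1,\\ e\kappa&\kappa\ge1.\end{cases}\tag4$$

The conjugate channel is $\mathcal E^*(X)=\mathcal E(X^T)^T$, with transposition in the computational or Fock basis.

**Definition II.1 (Protocols).** An *$N$-call protocol* interleaves $N$ calls to the channel with arbitrary quantum operations on a separable workspace. It ends with an arbitrary POVM, and only the outcome $s$ is kept. A *$c$-call block protocol* consists of $T$ rounds. Each round is a $c$-call protocol chosen from the earlier outcomes, so $N=cT$. With *conjugate access*, the calls alternate between $\mathcal E$ and $\mathcal E^*$, and both kinds are counted.

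The parallel $c$-copy protocols of Ref. [1] are block protocols, and every block protocol is an $N$-call protocol.

**Problem II.1 (Absolute value estimation [1]).** After $s$ is recorded, one query $Q$ is revealed. For every channel and every query, the learner must estimate $|C_{\mathcal E}(Q)|$ within $\epsilon$ with probability at least $2/3$.

If $C_{\mathcal E_0}(Q)=0$ and $|C_{\mathcal E}(Q)|>2\epsilon$ for some $Q$, the outcome distributions of a successful learner satisfy
$$\operatorname{TV}(P_{\mathcal E},P_{\mathcal E_0})\ge1/3.\tag5$$

## III. General lower bound for all protocols

**Definition III.1 (Weyl family).** Let $\gamma$ have distribution $\mu$. A Weyl family consists of unitaries $K_\gamma$ on the input and $W_\gamma$ on the output, measurable in $\gamma$, and an operator $B$ on the output with $\|B\|_2=1$. We require that $\operatorname{Tr}[BW_\gamma B^\dagger]=0$, and that $U_\gamma=K_\gamma\otimes W_\gamma^T$ satisfies
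$$U_\gamma^\dagger U_{\gamma'}=\omega(\gamma,\gamma')\,U_{\gamma'}U_\gamma^\dagger$$
for a scalar phase $\omega$. Let $\eta_n\le1$ be the norm of the integral operator on $L^2(\mu)$ with kernel $\omega(\gamma,\gamma')^n$.

The number $\eta_n$ equals one if the operators $U_\gamma^{\otimes n}$ commute, and it is small if their commutation phases oscillate. For $0<\lambda\le0.18$, define
$$\begin{aligned}\mathcal G_0(X)&=\operatorname{Tr}[X]\,BB^\dagger,\\ \mathcal G_{\gamma,\theta}(X)&=\mathcal G_0(X)+\lambda e^{i\theta}\operatorname{Tr}[K_\gamma X]\,BW_\gamma B^\dagger+\lambda e^{-i\theta}\operatorname{Tr}[K_\gamma^\dagger X]\,BW_\gamma^\dagger B^\dagger.\end{aligned}\tag6$$
These maps preserve the trace, and Eq. (A2) shows that they are completely positive. We write $P_0$ for the outcome distribution under $\mathcal G_0$.

**Lemma III.1 (Master lemma).**

(i) Let $P_{\gamma,\theta}$ be the outcome distribution of an $N$-call protocol whose $i$th call is to $\mathcal G_{\gamma,\theta_i}$. If $\theta_1,\dots,\theta_N$ are independent uniform phases, independent of $\gamma$, then
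$$\mathbb E_{\gamma,\theta}\operatorname{TV}(P_{\gamma,\theta},P_0)\le\tfrac14\sqrt{N\Delta},\qquad\Delta=\max_{1\le n\le N}\eta_n(30\lambda^2)^n.\tag7$$
If some calls are conjugated, the same holds with $\eta_n$ replaced by $1$ for $n\ge2$.

(ii) Suppose $\eta_1,\dots,\eta_c\le\eta\le1$. Suppose that a $c$-call block protocol without conjugate access separates every $\mathcal G_{\gamma,0}$ from $\mathcal G_0$ by total variation distance at least $1/3$. Then
$$N=\Omega\!\left(\frac1{c\lambda^2\eta}\exp\Big[-C\min\Big\{c\lambda,\ c\lambda^2+\sqrt{c\lambda^2\ln(1/\eta)}\Big\}\Big]\right).\tag8$$

Here and below, $C$ denotes an absolute constant. The proof is in Appendix A, and we outline it here.

The likelihood ratio is a polynomial in $N$ commuting Weyl operators. Bounding its monomials one at a time costs a factor exponential in $N\lambda$, which is the origin of the restriction $c=O(1/\epsilon)$.

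We instead consider a weighted sum of squared norms of the polynomial's derivatives, averaged over $\gamma$. Reversing the order of the operators in this sum produces powers of $\omega$. Nonzero powers are controlled by the $\eta_n$. Without conjugate calls, the terms of power zero amount to at most $4/9$ of a sum of the same kind, so they can be absorbed. The random phases then let Bessel's inequality bound all derivatives at once, with no dependence on $N$.

## IV. Results for channel learning

### A. A single-copy protocol for bosonic channels

**Theorem IV.1.** A non-adaptive protocol using Gaussian measurements on single copies of the Choi state estimates any $M$ values of $C_{\mathcal E}(\alpha,\beta)$, including their phases. It achieves accuracy $\epsilon$ with probability $1-\delta$ using
$$N=O\big(\sqrt{mm'}\,\mathcal D\,\epsilon^{-2}\log(2M/\delta)\big)$$
calls. The queries may be revealed after the measurements.

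For $\kappa,\kappa'\le1$ the protocol is heterodyne detection, as in Ref. [6]. For larger query ranges, we replace the vacuum in the heterodyne measurement by a randomly oriented squeezed state. This is a bosonic version of the Bell measurement against a known state used in Ref. [7]. The proof is in Appendix B.1.

### B. Lower bounds without the complex-conjugate channel

Write
$$\Xi=\min\big\{c\epsilon,\ c\epsilon^2+\sqrt{c\epsilon^2\ln\mathcal D}\big\}.$$

**Theorem IV.2 (Bosonic channels).**

(a) Every $N$-call protocol that solves Problem II.1 without conjugate access has
$$N\ge\frac{\mathcal D}{(20\epsilon)^2}.$$

(b) Suppose that all output states of the channel are promised to have mean photon number at most $C\kappa'm'^3$. Every $c$-call block protocol without conjugate access still needs $N=\Omega(\mathcal De^{-C\Xi}c^{-1}\epsilon^{-2})$.

Theorems IV.1 and IV.2(a) agree up to a factor $O(\sqrt{mm'})$. Compared with Ref. [1, Thm. IV.3], part (a) removes the restriction on $c$, the restriction to parallel calls, and the factor $1/c$. It also raises the exponential base to its optimal value. At $\kappa=1$, the base rises from about $1.41$ to $e$.

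To prove part (a), we must realize the independent phases of Lemma III.1(i) with one fixed channel. Our channel picks a random label $j$, applies $\mathcal G_{\gamma,\vartheta_j}$, and displaces the output by a large vector $z_j$. With enough labels, different calls are likely to use independent phases. By Kronecker's theorem, a small change of the query cancels all these phases at once, so the channel still has a large entry. The details are in Appendix B.2.

Both proofs apply with a trivial input system, for which we set $m=0$ and $V_0=1$.

**Corollary IV.3 (Bosonic states).** Consider estimating the characteristic function of an $n$-mode state, or just its modulus, at a point $|\beta|^2\le\kappa n$ revealed after the measurement. For fixed $\kappa$, arbitrary collective measurements need $\Omega(d_\kappa^n\epsilon^{-2}/\sqrt n)$ copies. Single-copy Gaussian measurements succeed with $O(d_\kappa^n\epsilon^{-2})$ copies.

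This closes the exponential gap left open in Ref. [6].

**Theorem IV.4 (Qudit channels).** Consider a $c$-call block protocol that solves Problem II.1 without conjugate access.

(a) If $c<d$, then $N=\Omega(\mathcal De^{-C\Xi}c^{-1}\epsilon^{-2})$.

(b) If $m'\ge2$ and $c\le c_*=m'\ln d/(5000\epsilon^2)$, then
$$N=\Omega\big(\min\{d^{m'/24},\ (18\epsilon)^{-2d}\}\big).$$

For part (b), half of the output qudits carry the label. The phases must now be linear functions of the label, so they are no longer independent. A second-moment estimate shows that they suffice for blocks of length up to $c_*$. The proof is in Appendix B.3.

### C. Lower bounds with the complex-conjugate channel

**Theorem IV.5.** Consider protocols that solve Problem II.1 with conjugate access.

(a) For bosonic channels, every $N$-call protocol has
$$N\ge\min\{\mathcal D(20\epsilon)^{-2},\ (20\epsilon)^{-4}\}.$$

(b) For qudit channels with $m'\ge2$, every $c$-call block protocol with $c\le c_*$ has $N=\Omega(\min\{d^{m'/24},\epsilon^{-4}\})$.

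For large systems, these bounds match the $O(\epsilon^{-4})$ Bell-measurement protocol of Ref. [1, Thm. IV.1]. They are proved together with Theorems IV.2 and IV.4.

## V. Implications for the learning hierarchy

References [1,4] classify learning tasks by the block length at which they become efficient. By Theorem IV.2(a), general bosonic channel learning does not become efficient at any block length. The conjugate channel makes it efficient with two calls per round. For this task, therefore, no amount of quantum memory can replace conjugate access.

For qudits, $d$-copy measurements answer a query with $O(d\epsilon^{-2d})$ calls [1,4]. When $d$ is fixed and $d^{m'/24}\ge\epsilon^{-2d}$, Theorem IV.4(b) shows that increasing $c$ from $d$ to $c_*$ saves at most a constant factor.

Some restriction on $c$ is necessary in finite dimension. Jeronimo, Huang and Liu [10, Thm. 1.2] estimate $M$ known observables of norm at most one, with constant success probability, from $O(\epsilon^{-2}\log^2M)$ copies of any finite-dimensional state. Applied to the Choi state, this solves Problem II.1 in one block of $O(\epsilon^{-2}\ln^2\mathcal D)$ calls. The scale at which large blocks start to help is thus $\epsilon^{-2}$, up to powers of $\ln\mathcal D$, rather than $\epsilon^{-1}$.

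The same observation explains the two parts of Theorem IV.2. A Choi state with polynomially bounded energy can be truncated to finite dimension, and its characteristic function has a polynomially bounded Lipschitz constant. Shadow tomography on a net of queries is then sample-efficient. Part (a) must therefore use channels of very high output energy, which the problem in Ref. [1] permits. Part (b) shows that the optimal exponential rate persists at polynomial energy for $c=o(\epsilon^{-2}\ln\mathcal D)$.

## VI. Conclusions and outlook

We have determined the cost of estimating a bosonic transfer function, over all protocols, up to a factor $O(\sqrt{mm'})$. We have also extended the qudit lower bounds to sequential blocks whose length scales as $\epsilon^{-2}$.

The factor $\sqrt{mm'}$ remains open. We did not optimize the exponent $m'/24$, and for exponentially small $\epsilon$ the bounds of Ref. [1] can exceed Theorems IV.4(b) and IV.5(b). We have not revisited self-conjugate channels or unequal local dimensions. Nor have we settled the cost of learning the sign of a bosonic entry with conjugate access, a question raised in Ref. [1].

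## Appendix A: Proof of the master lemma

For a vector of angles $u$, write $w_i=1+2\lambda\cos u_i$ and $w(u)=\prod_iw_i$. Put
$$\pi_n=19^n\max_{1\le j\le n}\eta_j.$$
If conjugate calls are present, $\eta_j$ is replaced by $1$ for $j\ge2$ throughout.

### 1. Likelihood ratios of sequential protocols

Let $U_{\gamma,i}$ act on the $i$th factor of $(\mathcal H_{\rm in}\otimes\mathcal H_{\rm out})^{\otimes N}$. It equals $U_\gamma$ for an ordinary call and $U_\gamma^T$ for a conjugated call. Its commutation phase is $\omega^{\varsigma_i}$, with $\varsigma_i=1$ and $\varsigma_i=-1$ respectively.

**Lemma A.1.** For every $N$-call protocol there are density operators $\tau_s$, independent of $\gamma,\theta,\lambda$, such that
$$\ell(s,\gamma,\theta):=\frac{dP_{\gamma,\theta}}{dP_0}(s)=\operatorname{Tr}\Big[\tau_s\prod_{i=1}^N\big(\mathbb I+\lambda e^{i\theta_i}U_{\gamma,i}+\lambda e^{-i\theta_i}U_{\gamma,i}^\dagger\big)\Big].\tag{A1}$$
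Fix $\gamma$, draw $s\sim P_0$, and measure the commuting unitaries $U_{\gamma,i}$ on $\tau_s$, with outcomes $e^{ix_i}$. Then $\ell=\mathbb E[w(x+\theta)\mid s]$. Moreover,
$$\mathbb E[e^{inx_i}\mid x_1,\dots,x_{i-1}]=0$$
for every integer $n$ with $\operatorname{Tr}[BW_\gamma^nB^\dagger]=0$.

*Proof.* Let $|\Psi\rangle=\sum_k|k\rangle_{\mathsf R}\otimes B|k\rangle$. Then $\operatorname{Tr}_{\mathsf R}[(Y^T\otimes\mathbb I)\Psi]=BYB^\dagger$. Calling the input register $\mathsf I$, we obtain
$$\mathcal G_{\gamma,\theta}(X)=\operatorname{Tr}_{\mathsf{IR}}[A\,(X\otimes\Psi)],\qquad A=\mathbb I+\lambda e^{i\theta}U_\gamma+\lambda e^{-i\theta}U_\gamma^\dagger\ge0.\tag{A2}$$
The conjugate channel has the same form, with $(K_\gamma,W_\gamma,B)$ replaced by $(K_\gamma^T,W_\gamma^T,\bar B)$.

Run the protocol as follows. At call $i$, store the input in a register $\mathsf I_i$, prepare a fresh $\Psi$, store its reference half in $\mathsf R_i$, and return its other half. This implements $\mathcal G_0$.

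The stored registers are never used again. By Eq. (A2), changing the calls to $\mathcal G_{\gamma,\theta_i}$ amounts to inserting $\bigotimes_iA_i$ in the final trace. Taking $\tau_s$ to be the state of the stored registers conditioned on $s$ proves Eq. (A1). For continuous outcomes, $\tau_s$ is the Radon–Nikodym derivative of the corresponding trace-class-valued measure, which exists because the Hilbert space is separable.

The formula $\ell=\mathbb E[w(x+\theta)\mid s]$ follows from the spectral theorem. Finally, when $s$ is averaged out, $\mathsf R_i$ is in a product state with $\mathsf I_1\mathsf R_1\cdots\mathsf I_{i-1}\mathsf R_{i-1}\mathsf I_i$. The factor of $U_{\gamma,i}^n$ acting on $\mathsf R_i$ has mean $\operatorname{Tr}[BW_\gamma^nB^\dagger]$. This proves the last claim. ∎

### 2. A reordering inequality

For $a\in\{0,\pm1\}^N$, let $|a|$ be the size of its support, and let $U_\gamma^a=\prod_iU_{\gamma,i}^{a_i}$. Write $a\succeq b$ if $a_i=b_i$ whenever $b_i\ne0$.

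**Lemma A.2.** Let $f_\gamma(a)$ be bounded measurable complex coefficients, and put $F_{\gamma,b}=\sum_{a\succeq b}f_\gamma(a)U_\gamma^a$. For every density operator $\tau$,
$$\Big|\mathbb E_\gamma\sum_a|a|\,f_\gamma(a)\operatorname{Tr}[\tau U_\gamma^a]\Big|^2\le\frac N4\,\Sigma,\qquad\Sigma=\sum_{b\ne0}\pi_{|b|}\,\mathbb E_\gamma\operatorname{Tr}[\tau F_{\gamma,b}^\dagger F_{\gamma,b}].$$

For $N=1$ this is a commutation-matrix bound of the kind used in Ref. [11]. The expansion in the proof is a finite analogue of the Moyal expansion [12].

*Proof.* Define
$$L=\sum_{b\ne0}15^{|b|}\big\|\mathbb E_\gamma F_{\gamma,b}\sqrt\tau\big\|_2^2,\qquad L'=\sum_{b\ne0}15^{|b|}\big\|\mathbb E_\gamma F_{\gamma,b}^\dagger\sqrt\tau\big\|_2^2.$$

**Reversing the order.** Fix $\gamma,\gamma'$, and write $\omega=\omega(\gamma,\gamma')$. Summing over $b$ and commuting the Weyl operators gives
$$\sum_bt^{|b|}F_{\gamma,b}^\dagger F_{\gamma',b}=\sum_{a,a'}\overline{f_\gamma(a)}f_{\gamma'}(a')\prod_i\Big[\big(1+t\,\mathbf 1_{a_ia_i'=1}\big)\omega^{\varsigma_ia_ia_i'}\Big]\,U_{\gamma'}^{a'}U_\gamma^{-a}.$$
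The $i$th bracket equals $1$ if $a_ia_i'=0$. Otherwise it equals $1+M_t(\omega^{\varsigma_i})_{a_i,a_i'}$, where
$$M_t(z)=tz\,\mathbb I+z\,\mathbb I-(\mathbb I+\sigma_x)+z^{-1}\sigma_x\tag{A3}$$
is a symmetric $2\times2$ matrix indexed by $\pm1$.

Expand the product of brackets, and let $S$ be the set of positions at which $M_t$ is chosen. Subtract the resulting identity at $t=0$ from the one at $t=15$. We obtain
$$\sum_{b\ne0}15^{|b|}F_{\gamma,b}^\dagger F_{\gamma',b}=\sum_{S\ne\varnothing}\ \sum_{|j|\le|S|}\omega^j\sum_{b,b'\in\{\pm1\}^S}(Q_{S,j})_{b,b'}\,F_{\gamma',b'}F_{\gamma,b}^\dagger.\tag{A4}$$
Here $b,b'$ are extended by zero outside $S$, and the matrices $Q_{S,j}$ are defined by
$$\sum_jQ_{S,j}z^j=\bigotimes_{i\in S}M_{15}(z^{\varsigma_i})-\bigotimes_{i\in S}M_0(z^{\varsigma_i}).$$

**Bounding the coefficients.** At $t=15$, the four terms of Eq. (A3) have coefficient norms $15,1,2,1$ and degrees $1,1,0,-1$. The subtraction only deletes some terms of the expanded tensor product. Hence, for $n=|S|$,
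$$\sum_j\|Q_{S,j}\|\le19^n.\tag{A5}$$
For $n=1$ the difference is $15z^{\pm1}\mathbb I$, so $Q_{S,0}=0$.

If every $\varsigma_i=1$, then $\|Q_{S,0}\|$ is at most the constant coefficient of $(16z+2+z^{-1})^n$. All coefficients of this expression are nonnegative, so its constant coefficient is at most its value at $z=1/4$. Thus
$$\|Q_{S,0}\|\le10^n\le\tfrac49\,15^n\qquad(n\ge2).\tag{A6}$$

**Averaging.** Let $y_{\gamma,S}=(F_{\gamma,b}^\dagger\sqrt\tau)_{b\in\{\pm1\}^S}$, a vector of Hilbert–Schmidt operators. Take the expectation of Eq. (A4) in $\tau$, and average over independent $\gamma,\gamma'$:
$$L=\sum_{S\ne\varnothing}\sum_j\mathbb E_{\gamma,\gamma'}\big[\omega(\gamma,\gamma')^j\langle y_{\gamma',S},Q_{S,j}\,y_{\gamma,S}\rangle\big].$$

A term with $j\ne0$ is a quadratic form of the tensor product of $Q_{S,j}$ with an integral operator of norm at most $\eta_{|j|}$. Its modulus is therefore at most $\eta_{|j|}\|Q_{S,j}\|\,\mathbb E_\gamma\|y_{\gamma,S}\|^2$. Each $F_{\gamma,b}$ is normal, so
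$$\|y_{\gamma,S}\|^2=\sum_{b\in\{\pm1\}^S}\operatorname{Tr}[\tau F_{\gamma,b}^\dagger F_{\gamma,b}].$$
A term with $j=0$ has modulus at most $\|Q_{S,0}\|\,\|\mathbb E_\gamma y_{\gamma,S}\|^2$.

With conjugate calls, $\pi_n=19^n$ for $n\ge2$. Jensen's inequality and Eq. (A5) then give $L\le\Sigma$.

Without conjugate calls, Eqs. (A5) and (A6) give
$$L\le\tfrac49L'+\Sigma.$$
Replacing $f_\gamma(a)$ by $\overline{f_\gamma(-a)}$ replaces $F_{\gamma,b}$ by $F_{\gamma,-b}^\dagger$. This exchanges $L$ and $L'$ and preserves $\Sigma$. Hence $L'\le\frac49L+\Sigma$ as well. Both sums are finite, so in all cases $L\le\frac95\Sigma$.

**Conclusion.** We have $\sum_a|a|f_\gamma(a)U_\gamma^a=\sum_{|b|=1}F_{\gamma,b}$, a sum of $2N$ terms. By Cauchy–Schwarz, the left side of the lemma is at most $2NL/15\le6N\Sigma/25\le N\Sigma/4$. ∎

### 3. Fisher information and proof of part (i)

For now, let $\theta$ have any distribution. It is drawn independently of the variables $(\gamma,s,x)$ of Lemma A.1. Define
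$$g=\frac{\partial_\lambda\ell}{\ell},\qquad\mathcal I(\lambda)=\mathbb E[g^2\ell],\qquad H^2=\mathbb E(\sqrt\ell-1)^2.$$
Put $u=x+\theta$. Since $g$ does not depend on $x$, Lemma A.1 gives
$$\mathcal I=\mathbb E[g^2w(u)],\qquad g^2\le\frac{4N^2}{(1-2\lambda)^2}\le10N^2.$$
The Cauchy–Schwarz and Minkowski inequalities give
$$\mathbb E_{\gamma,\theta}\operatorname{TV}(P_{\gamma,\theta},P_0)\le H\le\frac12\int_0^\lambda\sqrt{\mathcal I(\lambda')}\,d\lambda'.\tag{A7}$$

For each $s$, apply Lemma A.2 to $\tau_s$ with $f_\gamma(a)=\lambda^{|a|}\mathbb E_\theta[g\,e^{ia\cdot\theta}]$. By Eq. (A1), the expression inside the modulus is $\lambda\,\mathbb E_{\gamma,\theta}[g\,\partial_\lambda\ell]$. At the spectral point $x$, the operator $F_{\gamma,b}$ takes the value
$$\lambda^{|b|}\,\mathbb E_\theta\Big[g\prod_{b_i\ne0}e^{ib_iu_i}\prod_{b_i=0}w_i\Big].$$
Define a vector $v(u)$, indexed by $b\ne0$, by
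$$v_b(u)=\sqrt{\pi_{|b|}}\,\lambda^{|b|}\prod_{b_i\ne0}\frac{e^{ib_iu_i}}{\sqrt{w_i}}\prod_{b_i=0}\sqrt{w_i},$$
and put $G=\mathbb E_\theta[v(u)v(u)^\dagger]$. Averaging over $s$ and using Jensen's inequality yields
$$\lambda^2\mathcal I^2\le\frac N4\,\mathbb E\Big\|\mathbb E_\theta\big[g\sqrt{w(u)}\,v(u)\big]\Big\|^2\le\frac N4\,\mathbb E\Big[\|G\|\;\mathbb E_\theta[g^2w(u)]\Big].\tag{A8}$$
The last step is Bessel's inequality for vectors with Gram matrix $G$.

Now let the phases be independent and uniform. For fixed $x$, so are the $u_i$. We have $\mathbb Ew_i=1$ and $\mathbb Ee^{\pm iu_i}=0$, so entries of $G$ whose indices have different supports vanish. The block belonging to a support of size $n$ is
$$\pi_n\lambda^{2n}G_1^{\otimes n},\qquad(G_1)_{a,a'}=\mathbb E\big[e^{i(a-a')u_1}/w_1\big]\quad(a,a'=\pm1).\tag{A9}$$
The functions $e^{\pm iu_1}$ are orthonormal, so $\|G_1\|\le1/(1-2\lambda)$. Since $19/(1-2\lambda)\le30$ and $30\lambda^2<1$, it follows that $\|G\|\le\Delta$.

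Equation (A8) now gives $\mathcal I\le N\Delta/(4\lambda^2)$. This bound is nondecreasing in $\lambda$, so Eq. (A7) proves part (i). ∎

### 4. Adaptive rounds and proof of part (ii)

The next lemma is a standard type of Hellinger bound for adaptive experiments; compare Ref. [13] and the martingale argument of Ref. [7]. We include a proof.

**Lemma A.3.** Consider a $T$-round protocol, a null hypothesis, and a randomly chosen alternative. Let $\ell_t>0$ be the conditional likelihood ratio in round $t$. Suppose that, for every history, the mean of $(\sqrt{\ell_t}-1)^2$ over the alternative and the null outcome is at most $H^2$. If every alternative has total variation distance at least $1/3$ from the null, then $T\ge1/(216H^2)$.

*Proof.* Fix the alternative, and take expectations under the null. Put
$$h_t=1-\mathbb E[\sqrt{\ell_t}\mid\text{past}]=\tfrac12\mathbb E[(\sqrt{\ell_t}-1)^2\mid\text{past}].$$
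Let $\sigma$ be the largest $t\in\{0,\dots,T\}$ with $h_1+\dots+h_t\le1/72$. This is a stopping time, because $h_{t+1}$ is determined by the first $t$ outcomes.

Both $Z=\prod_{t\le\sigma}\ell_t$ and $\prod_{t\le\sigma}\sqrt{\ell_t}/(1-h_t)$ have mean one. Hence $\mathbb E\sqrt Z\ge1-1/72$, and
$$\mathbb E(1-Z)_+\le\big(\mathbb E(\sqrt Z-1)^2\big)^{1/2}\le1/6.$$
The total variation distance is therefore at most
$$\tfrac16+\Pr[\sigma<T]\le\tfrac16+72\,\mathbb E\sum_th_t.$$
The null history is independent of the alternative. Averaging over the alternative gives $1/3\le1/6+36TH^2$. ∎

To prove part (ii), consider one round with $c$ calls and $\theta=0$. Put $y=c\lambda^2$. Since $\pi_n\le19^n\eta$ and $w_i\ge0.64$,
$$w\|v\|^2\le\eta\Big[\prod_i(w_i^2+38\lambda^2)-w^2\Big]\le93\,\eta\,y\,e^{93y}w^2.$$
The first inequality in Eq. (A8) gives
$$\mathcal I^2\le\Gamma\,\mathbb E[g^2w^2],\qquad\Gamma=24c^2\eta\,e^{93y}.\tag{A10}$$

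We claim that $\mathbb E[w^2\mathbf 1_{w>e^\Lambda}]\le\eta$ for
$$\Lambda=\min\big\{2c\lambda,\ 16y+\sqrt{8y\ln(1/\eta)}\big\}.$$
For the first value of $\Lambda$, the event is empty. For the second, Lemma A.1 shows that the $\cos x_i$ are martingale differences. Hoeffding's lemma then gives $\mathbb Ew^q\le e^{2q^2y}$ for $q\ge0$. With $p=(\Lambda-8y)/(4y)$,
$$\mathbb E[w^2\mathbf 1_{w>e^\Lambda}]\le e^{-p\Lambda+2y(2+p)^2}=e^{8y-(\Lambda-8y)^2/(8y)}\le\eta.$$

It follows that $\mathbb E[g^2w^2]\le e^\Lambda\mathcal I+10c^2\eta$. Equation (A10) then gives $\mathcal I\le2\Gamma e^\Lambda$. This bound increases with $\lambda$, so Eq. (A7) yields
$$H^2\le12c^2\lambda^2\eta\,e^{93y+\Lambda}.$$
Lemma A.3 and $N=cT$ prove Eq. (8). ∎

## Appendix B: Sample-complexity bounds

### 1. The bosonic upper bound

**Lemma B.1.** For $n\ge1$ and $R\ge1$, there is a random pure Gaussian $n$-mode state $\phi$ whose characteristic function satisfies
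$$\mathbb E_\phi|\chi_\phi(\xi)|^2\ge\frac1{12\sqrt n\,V_n(R)}\qquad\text{whenever }|\xi|^2\le R.$$

*Proof.* Take the squeezed vacuum with $|\chi(\xi)|^2=\exp(-t|\operatorname{Re}\xi|^2-t^{-1}|\operatorname{Im}\xi|^2)$, and apply a Haar-random passive unitary. Then $\mathbb E_\phi|\chi_\phi(\xi)|^2=q(|\xi|^2)$ for a decreasing function $q$. It suffices to bound $q(R)$.

**Case 1: $R\le n$.** Take $t=1$, so that $q(R)=e^{-R}$. By Chebyshev's inequality, a Poisson variable of mean $R$ puts mass at least $3/4$ on at most $5\sqrt R$ integers. Its largest point mass is $e^{-R}V_n(R)$, which is therefore at least $0.15/\sqrt R\ge0.15/\sqrt n$.

**Case 2: $R>n=1$.** Take $t=R$. For a uniform angle $\psi$,
$$q(R)\ge e^{-2}\Pr[|\cos\psi|\le1/R]\ge\frac{2e^{-2}}{\pi R}\ge\frac1{12R}.$$

**Case 3: $R>n\ge2$.** Choose $t$ with $n(t+t^{-1})/2=R$. Under the probability density $\pi^{-n}q(|\xi|^2)$, the variable $|\xi|^2$ is distributed as $(tY+t^{-1}Y')/2$. Here $Y,Y'$ are independent $\chi^2$ variables with $n$ degrees of freedom. This law is log-concave, with mean $R$ and variance at most $2R^2/n$.

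A log-concave density on the line with mean zero and variance one is at least $1/8$ at the origin [14, Lemma 5.5]. The density of $|\xi|^2$ at $R$ therefore satisfies
$$q(R)\frac{R^{n-1}}{(n-1)!}\ge\frac{\sqrt n}{8\sqrt2\,R}.$$
Since $V_n(R)=R^n/n!$, the claim follows. ∎

*Proof of Theorem IV.1.* Draw independent states from Lemma B.1 for the $m'$ output modes and the $m$ reference modes, and call their product $\phi$. Measure the Choi state with the Gaussian POVM $\pi^{-(m+m')}\hat D(z)|\phi\rangle\langle\phi|\hat D(z)^\dagger dz$. Expanding $|\phi\rangle\langle\phi|$ in displacements gives, for $\xi=(\beta,-\alpha^*)$,
$$\mathbb E[e^{-i\Omega(\xi,z)}\mid\phi]=\overline{\chi_\phi(\xi)}\,C_{\mathcal E}(\alpha,\beta).$$
Hence $\chi_\phi(\xi)e^{-i\Omega(\xi,z)}/\mathbb E_\phi|\chi_\phi(\xi)|^2$ is an unbiased estimator of $C_{\mathcal E}(\alpha,\beta)$. Its second moment is
$$1/\mathbb E_\phi|\chi_\phi(\xi)|^2\le144\sqrt{mm'}\,\mathcal D.$$
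Apply median-of-means estimation to its real and imaginary parts, and take a union bound over the queries. ∎

### 2. The bosonic lower bounds

We prove Theorems IV.2 and IV.5(a). Put $R=\kappa m$, $R'=\kappa'm'$, $\lambda=3.6\epsilon$ and $\varrho=1/(100\sqrt{R'})$.

**The reference state.** Let
$$B=\int\varphi(\xi)\hat D(\xi)\,d^{2m'}\xi,\qquad\varphi(\xi)\propto(1-|\xi|^2/\varrho^2)_+,\qquad\pi^{m'}\!\int\varphi^2=1.$$
The map $\varphi\mapsto B$ multiplies inner products by $\pi^{m'}$, so $\|B\|_2=1$. Define
$$S(\beta_1,\beta_2)=\operatorname{Tr}[\hat D(\beta_1)B\hat D(\beta_2)B^\dagger].$$
The two displacements translate the support of $\varphi$ by $\beta_1+\beta_2$. Thus
$$S(\beta_1,\beta_2)=0\qquad\text{if }|\beta_1+\beta_2|>2\varrho.\tag{B1}$$

For $|\beta|^2\le R'$, the number $S(\beta,-\beta)=\pi^{m'}\int\varphi(\xi)^2e^{i\Omega(\xi,\beta)}d^{2m'}\xi$ lies within $2\varrho\sqrt{R'}=0.02$ of one. By uniform continuity on compact sets, every sufficiently small $\varrho'\in(0,\varrho]$ satisfies
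$$|S(\tilde\beta,-\beta)|\ge0.975\qquad\text{if }|\beta|^2\le R',\ |\tilde\beta-\beta|\le\varrho'.\tag{B2}$$

**The Weyl family.** Let $n=\min(m,\lfloor R\rfloor)$ and $n'=\min(m',\lfloor R'\rfloor)$. Draw $\gamma=(\alpha,\beta)$ uniformly from
$$\{\alpha\in\mathbb C^n:|\alpha|^2\le R\}\times\{\beta\in\mathbb C^{n'}:4\varrho\le|\beta|\le\sqrt{R'}-\varrho'\},$$
and pad both vectors with zeros. The excluded inner ball has relative volume at most $16\varrho^2/R'\le0.0016$. For small $\varrho'$, this set therefore has volume at least $0.99\,\pi^{n+n'}\mathcal D$.

Take $K_\gamma=\hat D(-\alpha)$ and $W_\gamma=\hat D(-\beta)$. Equation (B1) gives $\operatorname{Tr}[BW_\gamma B^\dagger]=0$. The phase $\omega$ is a product of factors $e^{\pm i\Omega(\alpha,\alpha')}$ and $e^{\pm i\Omega(\beta,\beta')}$. By Plancherel's theorem, the kernel $\omega^j$ has norm $(\pi/j)^{n+n'}$ on $L^2(\mathbb C^{n+n'})$. Restricting to our set and normalizing the measure gives
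$$\eta_j\le\frac1{0.99\,\mathcal D}\qquad\text{for every }j\ge1.\tag{B3}$$

**The large entry.** Let $X_\alpha=\operatorname{Tr}_{\rm ref}[(\mathbb I\otimes\hat D(-\alpha^*))\Phi_r]$, so that $C_{\mathcal E}(\alpha,\tilde\beta)=\operatorname{Tr}[\hat D(\tilde\beta)\mathcal E(X_\alpha)]$. The characteristic function of $\Phi_r$ gives
$$\operatorname{Tr}[K_\gamma X_\alpha]=\exp(-e^{-2r}|\alpha|^2)\ge e^{-1/1.8}>0.5737.$$
If $|\tilde\beta-\beta|\le\varrho'$, then $(\alpha,\tilde\beta)$ is an allowed query. By Eq. (B1), only the term of Eq. (6) containing $e^{i\theta}$ contributes to it. With Eq. (B2), we get
$$C_{\mathcal G_0}(\alpha,\tilde\beta)=0,\qquad C_{\mathcal G_{\gamma,\theta}}(\alpha,\tilde\beta)=e^{i\theta}\zeta,\qquad|\zeta|\ge2.01\epsilon,\tag{B4}$$
where $\zeta$ does not depend on $\theta$.

**Hiding the phases.** Given an $N$-call protocol, put $J=6N^2$. Choose real numbers $t_1,\dots,t_J$ that are linearly independent over $\mathbb Q$. By Kronecker's theorem, the line $\{(ht_j)_j:h\in\mathbb R\}$ is dense in $(\mathbb R/2\pi\mathbb Z)^J$. By compactness, some segment $|h|\le h_0$ comes within $0.05$ of every point, in every coordinate.

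Choose $\xi_0,z\in\mathbb C^{m'}$ with $|\xi_0|=\varrho'/h_0$ and $\Omega(\xi_0,z)=1$, and put $z_j=t_jz$. For $\vartheta\in[0,2\pi)^J$, define the channel
$$\mathcal E_{\gamma,\vartheta}(X)=\frac1J\sum_{j=1}^J\hat D(z_j)\,\mathcal G_{\gamma,\vartheta_j}(X)\,\hat D(z_j)^\dagger.$$
Define $\mathcal E_0$ in the same way from $\mathcal G_0$.

For $\tilde\beta=\beta+h\xi_0$ with $|h|\le h_0$, Eq. (B4) gives $C_{\mathcal E_0}(\alpha,\tilde\beta)=0$ and
$$C_{\mathcal E_{\gamma,\vartheta}}(\alpha,\tilde\beta)=\frac\zeta J\sum_je^{i(\vartheta_j-\Omega(\beta,z_j)-ht_j)}.$$
We can choose $h$ so that all the angles in this sum are within $0.05$ of zero. The modulus is then at least $2.01\epsilon\cos(0.05)>2\epsilon$. Thus Eq. (5) holds for every $\gamma$ and $\vartheta$.

**Application of Lemma III.1(i).** Draw $\vartheta$ uniformly, and condition on the labels $j_1,\dots,j_N$ used by the calls. The displacements $z_{j_i}$ do not depend on $\gamma$ or $\vartheta$, so we may regard them as part of the protocol. The same holds for conjugated calls.

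Two labels coincide with probability at most $N^2/(2J)=1/12$. Otherwise the phases $\vartheta_{j_i}$ are independent and uniform. Convexity of total variation distance gives
$$\tfrac13\le\tfrac1{12}+\tfrac14\sqrt{N\Delta},$$
so $N\ge1/\Delta$.

Without conjugate access, Eq. (B3) gives $\Delta\le30\lambda^2/(0.99\mathcal D)\le(20\epsilon)^2/\mathcal D$. With conjugate access, $\Delta\le\max\{(20\epsilon)^2/\mathcal D,(20\epsilon)^4\}$. This proves Theorems IV.2(a) and IV.5(a).

**Bounded energy.** Use the channels $\mathcal G_{\gamma,0}$ and $\mathcal G_0$ directly. Equations (B3), (B4) and Lemma III.1(ii) give the bound in Theorem IV.2(b). It remains to check the energy promise.

Every output state is at most $(1+2\lambda)BB^\dagger$. The identity $\hat a_k\hat D(\xi)=(\xi_k/2-\partial_{\bar\xi_k})\hat D(\xi)$ and integration by parts give
$$\operatorname{Tr}[\hat nBB^\dagger]=\sum_k\|\hat a_kB\|_2^2\le\frac{\varrho^2}2+\frac{\|\nabla\varphi\|_2^2}{2\|\varphi\|_2^2}.$$
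On its support, the function $1-|\xi|^2/\varrho^2$ has mean square $2/((m'+1)(m'+2))$ and gradient of norm at most $2/\varrho$. The mean photon number is therefore $O(m'^2/\varrho^2)=O(\kappa'm'^3)$. ∎

### 3. The qudit lower bounds

We prove Theorems IV.4 and IV.5(b). Put $\lambda=2.5\epsilon\le1/8$.

**The Weyl family.** Reserve $n_0<m'$ output qudits for a label. Let $K_\gamma$ be a uniformly random Weyl operator on the input. Let $W_\gamma$ be an independent, uniformly random nonidentity Weyl operator on the other $m'-n_0$ output qudits. Choose their phases so that $K_\gamma^d=\mathbb I$ and $W_\gamma^d=\mathbb I$, and take $B\propto\mathbb I$.

Put $D_0=d^{m+m'-n_0}$. If $d\nmid n$, the matrix with entries $\omega(\gamma,\gamma')^n$ over all $D_0^2$ Weyl operators is $D_0$ times a unitary. Our distribution is uniform on at least three quarters of them, so
$$\eta_n\le\frac4{3D_0}\qquad(d\nmid n).\tag{B5}$$

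**The large entry.** For a uniformly random $k\in\mathbb F_d^{n_0}$, define
$$\mathcal E_{\gamma,k}(X)=d^{-n_0}\sum_{j\in\mathbb F_d^{n_0}}|j\rangle\langle j|\otimes\mathcal G_{\gamma,\,2\pi k\cdot j/d}(X).$$
Let $\mathcal E_0$ be the completely depolarizing channel. Query the input operator $K_\gamma$ and the output operator $\hat Z^{-k}\otimes W_\gamma^\dagger$. The factor $\hat Z^{-k}$ cancels the label phase. The entry of $\mathcal E_{\gamma,k}$ has modulus $\lambda$ for odd $d$ and $2\lambda$ for $d=2$, while that of $\mathcal E_0$ is zero. Hence Eq. (5) applies.

Taking $n_0=0$ and using Lemma III.1(ii) proves Theorem IV.4(a).

**One round with labels.** Now let $n_0=\lfloor m'/2\rfloor$ and $y=c\lambda^2$. Add the labels $j_1,\dots,j_c$ to the outcome of each round, which can only increase total variation distance. For fixed labels, the round is a protocol for the channels $\mathcal G_{\gamma,\theta_i}$, with $\theta_i=2\pi k\cdot j_i/d$.

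Include the labels in the averages defining $\mathcal I$ and $H$. By Jensen's inequality, Eq. (A8) still holds, now with
$$G=\mathbb E_k\big[v(u^{(k)})v(u^{(k)})^\dagger\big],\qquad u^{(k)}_i=x_i+2\pi k\cdot j_i/d.$$

We have $U_\gamma^d=\mathbb I$ and $\operatorname{Tr}W_\gamma^n=0$ for $0<n<d$. By Lemma A.1, for every $\gamma$ and every choice of labels, $x$ is uniform on $(\frac{2\pi}d\mathbb Z_d)^c$. For $k\ne k'$, the difference $u^{(k)}-u^{(k')}$ is uniform and depends only on the labels. The $d^{n_0}$ vectors $u^{(k)}$ are therefore uniform and pairwise independent.

The mean $\bar G=\mathbb EG$ has the block form of Eq. (A9), with $u_1$ uniform on $\frac{2\pi}d\mathbb Z_d$. Here $\|G_1\|\le\operatorname{Tr}G_1\le8/3$, so
$$\|\bar G\|\le\Delta':=\max_{n\ge1}\eta_n(51\lambda^2)^n.$$

For the fluctuation of $G$, we use
$$\|v\|^2\le\prod_i(w_i+38\lambda^2/w_i),\qquad\mathbb E(w_i+38\lambda^2/w_i)^2\le1+121\lambda^2,\qquad\mathbb Ew_i^2\le1+4\lambda^2.$$
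Pairwise independence and Jensen's inequality give, respectively,
$$\mathbb E\|G-\bar G\|_2^2\le d^{-n_0}e^{121y},\qquad\mathbb E\big(\mathbb E_kw(u^{(k)})\big)^2\le e^{4y}.$$

Substitute $\|G\|\le\Delta'+\|G-\bar G\|_2$ into Eq. (A8). In the second term, use $g^2\le10c^2$ and Cauchy–Schwarz. This gives
$$\lambda^2\mathcal I^2\le\frac c4\big(\Delta'\mathcal I+10c^2d^{-n_0/2}e^{63y}\big),$$
and hence
$$\mathcal I\le\frac{c\Delta'}{4\lambda^2}+\frac{2c^{3/2}}\lambda\,d^{-n_0/4}e^{32y}.$$
The same estimate holds for all smaller $\lambda$. Integrating in Eq. (A7) and using $\lambda\sqrt c\le e^y$ yields
$$H^2=O\big(c\,(\Delta'+d^{-n_0/4}e^{33y})\big).$$

**Sample-complexity lower bound.** Lemma A.3 gives
$$N=\Omega\big((\Delta'+d^{-n_0/4}e^{33y})^{-1}\big).$$
We have $n_0\ge m'/3$, and $c\le c_*$ implies $33y\le m'\ln d/24$. The second term is therefore at most $d^{-m'/24}$.

Finally, $51\lambda^2\le(18\epsilon)^2<1$. Without conjugate access, Eq. (B5) gives
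$$\Delta'\le\max\{2d^{-m'/2},(18\epsilon)^{2d}\}.$$
With conjugate access, it gives $\Delta'\le\max\{2d^{-m'/2},(18\epsilon)^4\}$. This proves Theorems IV.4(b) and IV.5(b). ∎
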